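# Dynamic programming at subexponential cost for optimal control of Volterra integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic method for the global optimization of controlled nonlinear Volterra equations with bounded Lipschitz data, in fixed dimensions. For controls with a fixed Lipschitz constant and values in a computable compact convex set, it reaches accuracy $\varepsilon$ in time $\exp(O(\varepsilon^{-2/3}))$. Thus, at the cost for which the method of Belbas guarantees error $O(N^{-1})$, it guarantees $O(N^{-3/2})$. For measurable or Lipschitz controls, and kernels with $r$ bounded derivatives in the outer time variable, the logarithm of the running time is $O((\varepsilon^{-2}\log(1/\varepsilon))^{1/(2r+1)})$. Already for scalar problems, these bounds match, up to a constant in the exponent, the number of control histories that must be retained when the future running cost is not yet known. No deterministic algorithm achieves a smaller power of $1/\varepsilon$ in the exponent, unless 3-SAT with $w$ clauses is solvable in time $\exp(O(w^{1-\delta}))$ for some $\delta>0$.

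## 1. Introduction.

For a controlled ordinary differential equation in fixed dimension, dynamic programming finds a globally near-optimal control in time polynomial in the reciprocal of the error. When the system has memory, the current state no longer determines the future. One must then ask how much of the past has to be kept, and at what cost.

We study this question for the Volterra equation

$$x(t)=x_0(t)+\int_0^t f(t,s,x(s),u(s))\,ds,\qquad 0\le t\le 1, \tag{1.1}$$

and the cost functional

$$J(u):=F_0(x(1))+\int_0^1F(t,x(t),u(t))\,dt. \tag{1.2}$$

The horizon has been scaled to 1. The state lies in $\mathbb R^n$, and the control in a compact set $\mathbf U\subset\mathbb R^m$. The admissible controls are either all measurable functions into $\mathbf U$ (the *measurable class*), or those with a fixed Lipschitz constant $L$ (the *Lipschitz class*). We write $J^*$ for the infimum of $J$ over the chosen class.

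Fix an integer $r\ge1$ and rational numbers $K\ge1$, $L>0$. Our assumptions are the following.

(i). The functions $x_0,f,F,F_0$ are bounded by $K$ and are $K$-Lipschitz in each argument, for $0\le s\le t\le1$, $x\in\mathbb R^n$, $u\in\mathbf U$.

(ii). The derivatives $\partial_t^kf$, $0\le k\le r-1$, exist, are bounded by $K$, and are $K$-Lipschitz in $t$. For $r=1$ this is contained in (i).

(iii). A $\delta$-dense set of rational points of $\mathbf U$ can be listed in time polynomial in $1/\delta$. For the Lipschitz class, $\mathbf U$ is convex.

A box with rational vertices satisfies (iii). By (i), every trajectory is bounded by $2K$ and is $3K$-Lipschitz. Data given only on a compact set containing the relevant values of the state can be extended and truncated. Running time means the number of bit operations of a deterministic algorithm that may request values of the data at rational points, to any specified number of digits.

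Belbas [B1] introduced a form of dynamic programming in which the value function is parametrized by the history of the control. His setting is the Lipschitz class with $r=1$. Theorem 4.1 of [B1] shows that $N$ Euler steps give a control with cost $J^*+O(1/N)$. Section 5 of that paper estimates the work as $N^2M^N$, where $M$ is the number of quantized control values. This is at least exponential in $1/\varepsilon$ for accuracy $\varepsilon$.

In [B2] the kernel is replaced by a polynomial in $t$, which yields a system of ordinary differential equations. Under (ii), the degree needed is in general of order $\varepsilon^{-1/r}$, so a grid for that system has $\exp(O(\varepsilon^{-1/r}\log(1/\varepsilon)))$ points. Kernel approximation has since been developed for linear stochastic problems [AMP, GY]. Gomoyunov [G] has established dynamic programming and a viscosity theory for games governed by equations of Hammerstein type. We know of no earlier bound, for the general problem (1.1), (1.2), in which the power of $1/\varepsilon$ in the exponent is below $1/r$.

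We call the setting of [B1] (Lipschitz class, $r=1$) *case A*, and every other combination *case B*. With logarithms to base 2, put

$$E(\varepsilon):=\begin{cases}\varepsilon^{-2/3}&\text{in case A},\\[2pt] \big(\varepsilon^{-2}\log(1/\varepsilon)\big)^{1/(2r+1)}&\text{in case B}.\end{cases} \tag{1.3}$$

Our main result, theorem 4.1, is that under (i)–(iii) an $\varepsilon$-optimal control can be computed in time $\exp(O(E(\varepsilon)))$. No convexity of the dynamics or of the cost is needed.

Section 6 gives two converses, for $n=m=1$ and $\mathbf U=[0,1]$. First, $E(\varepsilon)$ is the exact order of the logarithm of the number of histories that must be kept at time $1/2$ to serve all future costs. This is unconditional. Second, the power $2/(2r+1)$ is optimal among all deterministic algorithms, under a hypothesis on the complexity of 3-SAT.

Several ingredients are known. The polynomial part of the kernel is treated as in [B2]. Our covering estimates use Maurey's sampling argument [P], its multiscale form [BP], and the counting of Lipschitz curves in [KT]; see [CHR, T] for related entropy estimates. Optimization by enumerating a net of a convex hull appears in [ALS], and linear plus quadratic penalties come from augmented Lagrangians [R]. The step that joins these ingredients is the recursion of section 2. Ordinary trimming of dynamic programming tables, as in [IK], requires finer nets as the number of stages grows. Our recursion uses nets that become geometrically *coarser* from one level to the next.

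Throughout, $C,c>0$ and the constants in $O(\cdot)$ depend only on $n,m,r,K,L,\mathbf U$, unless stated otherwise.

## 2. A discrete problem with quadratic memory cost.

Consider a directed graph with finite layers $V_0,\dots,V_N$, where $N=2^\nu$. Edges lead from $V_j$ to $V_{j+1}$, and there are no multiple edges. Each edge has a real *cost* and a *label* in a real Hilbert space $\mathcal H$.

A *block of depth* $d$ is one of the $2^d$ intervals obtained by halving $[0,N]$ $d$ times, $0\le d\le\nu$. For a path $\pi$ across a block, let $c(\pi)$ and $v(\pi)$ be the arithmetic means of its costs and of its labels. A finite set $\mathcal N\subset\mathcal H$ is a *$\delta$-net* if, for every path $\pi$ across every block, $v(\pi)$ is within distance $\delta$ of $\mathcal N$.

Suppose we are given $\lambda>0$, $\theta_0\in\mathcal H$, and $\delta_d$-nets $\mathcal N_d$ for $0\le d<\nu$. Set $\lambda_d:=(3/4)^d\lambda$ and

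$$Q_{d,\theta}(\pi):=c(\pi)+\langle\theta,v(\pi)\rangle+\lambda_d\|v(\pi)\|^2. \tag{2.1}$$

We wish to minimize $Q_{0,\theta_0}$ over paths across $[0,N]$ with given endpoints. The subproblems are parametrized by the multiplier $\theta$, which ranges over the sets

$$\Theta_0:=\{\theta_0\},\qquad \Theta_{d+1}:=\{\theta+\lambda_d(a-\tfrac12b):\ \theta\in\Theta_d,\ a,b\in\mathcal N_d\}. \tag{2.2}$$

For each block $I$ of depth $d$, each pair of vertices $\sigma,\sigma'$ joined by a path across $I$, and each $\theta\in\Theta_d$, we store one such path $\pi(I,\sigma,\sigma',\theta)$. For $d=\nu$ it is the edge from $\sigma$ to $\sigma'$. For $d<\nu$, let $I_1,I_2$ be the halves of $I$. The stored path is a minimizer of $Q_{d,\theta}$ among all available concatenations

$$\pi(I_1,\sigma,\sigma'',\theta_1)\otimes\pi(I_2,\sigma'',\sigma',\theta_2),\qquad \theta_1,\theta_2\in\Theta_{d+1}, \tag{2.3}$$

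where $\sigma''$ ranges over the middle layer. Ties are broken by a fixed rule.

**Theorem 2.1.** For every block $I$ of depth $d$, every $\theta\in\Theta_d$, and every path $\pi$ across $I$ from $\sigma$ to $\sigma'$,

$$Q_{d,\theta}(\pi(I,\sigma,\sigma',\theta))\le Q_{d,\theta}(\pi)+\eta_d,\qquad \eta_d:=\frac94\sum_{i=d}^{\nu-1}\lambda_i\delta_i^2. \tag{2.4}$$

*Proof:* The case $d=\nu$ is immediate. Assume the assertion at depth $d+1$. We show that either half of any path across $I$ can be replaced by a stored path with the same endpoints, while $Q_{d,\theta}$ increases by at most $\eta_d/2$.

Let $\pi_1$ be the half to be replaced, let $v_1:=v(\pi_1)$, and let $w$ be the mean label of the other half. Choose $a,b\in\mathcal N_d$ with $\|w-a\|\le\delta_d$ and $\|v_1-b\|\le\delta_d$. Let $\pi_1'$ be the stored path with the endpoints of $\pi_1$ and the multiplier $\theta':=\theta+\lambda_d(a-\frac12b)$. Put $\Delta:=c(\pi_1')-c(\pi_1)$ and $e:=v(\pi_1')-v_1$. Since $\lambda_{d+1}=\frac34\lambda_d$, the induction hypothesis reads

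$$\Delta+\langle\theta'+\tfrac32\lambda_dv_1,e\rangle+\tfrac34\lambda_d\|e\|^2\le\eta_{d+1}. \tag{2.5}$$

The mean label of the whole path changes from $\frac12(v_1+w)$ to $\frac12(v_1+w+e)$. Hence twice the change of $Q_{d,\theta}$ equals

$$\Delta+\langle\theta+\lambda_d(v_1+w),e\rangle+\tfrac12\lambda_d\|e\|^2 .$$

By (2.5), this is at most

$$\begin{aligned}&\eta_{d+1}+\lambda_d\langle (w-a)-\tfrac12(v_1-b),e\rangle-\tfrac14\lambda_d\|e\|^2\\ &\qquad\le\eta_{d+1}+\lambda_d\big(\tfrac32\delta_d\|e\|-\tfrac14\|e\|^2\big)\le\eta_{d+1}+\tfrac94\lambda_d\delta_d^2=\eta_d .\end{aligned}$$

Now replace the first half of $\pi$, and then the second half of the resulting path. The outcome has the form (2.3), and its value is at most $Q_{d,\theta}(\pi)+\eta_d$. ///

## 3. Discretization of the state equation and of the cost functional.

Let $\varepsilon=2^{-\ell}$, where $\ell\ge1$ is an integer. We choose a step $h=1/N$, nodes $t_j=jh$, and a finite set $\mathbf U_0\subset\mathbf U$ as follows.

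For the measurable class, $\mathbf U_0$ is $\varepsilon$-dense and $N$ is the least power of 2 with $N\ge|\mathbf U_0|\varepsilon^{-2}$. For the Lipschitz class, $N=\varepsilon^{-2}$ and $\mathbf U_0$ is $(\varepsilon Lh/2)$-dense. In both cases $h\le\varepsilon^2$, and by (iii) we may take $N,|\mathbf U_0|\le\varepsilon^{-C}$.

A *discrete control* is a sequence $u_0,\dots,u_N$ in $\mathbf U_0$. For the Lipschitz class we also require $|u_{j+1}-u_j|\le Lh$. Its extension $\tilde u$ is the step function equal to $u_j$ on $[t_j,t_{j+1})$ for the measurable class, and the linear interpolant for the Lipschitz class. In either case $\tilde u$ is admissible.

**Lemma 3.1.** For every admissible $u$ there is a discrete control with $|J(\tilde u)-J(u)|\le C\varepsilon$.

*Proof:* Let $x$ be the trajectory of $u$. By Gronwall's inequality, a control $u'$ satisfies $|J(u')-J(u)|\le C\varepsilon$ as soon as

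$$\begin{aligned}&\sup_t\Big|\int_0^t[f(t,s,x(s),u'(s))-f(t,s,x(s),u(s))]\,ds\Big|=O(\varepsilon),\\ &\int_0^1[F(s,x(s),u'(s))-F(s,x(s),u(s))]\,ds=O(\varepsilon).\end{aligned} \tag{3.1}$$

In particular, $\sup|u'-u|=O(\varepsilon)$ suffices.

For the Lipschitz class, take $u_j$ within $\varepsilon Lh/2$ of $u((1-\varepsilon)t_j)$. Then $|u_{j+1}-u_j|\le Lh$ and $\sup|\tilde u-u|\le C\varepsilon$.

For the measurable class, we may first round $u$ to $\mathbf U_0$. Divide $[0,1]$ into intervals of length $\varepsilon$. On each, choose the $u_j$ so that the time spent at every value differs by at most $h$ from the time that $u$ spends there. Freezing $(s,x(s))$ at the left end shows that a complete interval contributes $O(\varepsilon^2+|\mathbf U_0|h)=O(\varepsilon^2)$ to the integrals in (3.1). The one incomplete interval contributes $O(\varepsilon)$. ///

We next split the kernel. Fix an integer $R\ge3K+\sqrt n$, and put $X:=\{y\in h\mathbb Z^n:|y|\le R\}$. Let $\mathcal P$ be the set of triples $p=(t_j,y,u)$ with $j<N$, $y\in X$, $u\in\mathbf U_0$. For such $p$, let $P^0_p$ be the Taylor polynomial of degree $r-1$ of $t\mapsto f(t,p)$ at $t_j$, and set

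$$g^0_p(t):=f(t,p)-P^0_p(t)\ \text{ for }t\ge t_j,\qquad g_p^0(t):=0\ \text{ for }t<t_j. \tag{3.2}$$

The function $g_p^0$ is bounded by $C$, has $r-1$ continuous derivatives on all of $[0,1]$, and its derivative of order $r-1$ is $K$-Lipschitz.

Let $\mathcal H:=(\mathbb R^n)^{N+1}$, with the norm

$$\|v\|^2:=h\sum_{i<N}|v_i|^2+|v_N|^2 .$$

Choose a polynomial $P_p$ of degree less than $r$ whose coefficients lie in $h^r\mathbb Z^n$ and are within $O(h^r)$ of those of $P_p^0$. Choose a rational vector $g_p\in\mathcal H$ with entries $g_{p,i}=g_p^0(t_i)+O(h^r)$. Both can be computed in time $\varepsilon^{-C}$, because by (ii) forward differences with step $h^r/r$ give the Taylor coefficients to within $O(h^r)$. We have

$$f(t_i,p)\mathbf 1_{i>j}=P_p(t_i)\mathbf 1_{i>j}+g_{p,i}+O(h). \tag{3.3}$$

We now define the graph. Its vertices are triples $(y,u,z)$, where $y\in X$, $u\in\mathbf U_0$, and $z$ is a polynomial. The layer $V_0$ consists of the triples with $z=0$. From $(y,u,z)\in V_j$, with $p:=(t_j,y,u)$, there is an edge to $(y',u',z+hP_p)$ whenever $|y'-y|\le Rh$ and, for the Lipschitz class, $|u'-u|\le Lh$. This edge has label $g_p$. The heads of these edges form $V_{j+1}$. The coefficients of $z$ are bounded and lie in $h^{r+1}\mathbb Z^n$, so the graph has size at most $\varepsilon^{-C}$.

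The edge costs depend on a vector $\mu\in\mathcal H$, which is a guess for the mean label of the whole path. Define the defect of $(y_j,u_j,z_j)\in V_j$ by

$$\rho_j:=|y_j-x_0(t_j)-z_j(t_j)-\mu_j|.$$

Fix an integer $\Lambda\ge K(1+K)e^K$. An edge leaving this vertex has cost $F(p_j)+\Lambda\rho_j$, where $p_j=(t_j,y_j,u_j)$. For a *complete* path, that is, a path across $[0,N]$, put

$$G_\mu(\pi):=c(\pi)+F_0(y_N)+\Lambda\rho_N+\varepsilon^{-1}\|v(\pi)-\mu\|^2. \tag{3.4}$$

**Theorem 3.1.** (a) For every $\mu\in\mathcal H$ and every complete path $\pi$, the discrete control carried by $\pi$ satisfies $J(\tilde u)\le G_\mu(\pi)+C\varepsilon$.

(b) Every discrete control is carried by a complete path $\pi$ such that, for all $\mu\in\mathcal H$,

$$G_\mu(\pi)\le J(\tilde u)+C\varepsilon+2\varepsilon^{-1}\|v(\pi)-\mu\|^2 .$$

*Proof:* Let $\pi$ be a complete path, let $x$ be the trajectory of $\tilde u$, and write $v=v(\pi)$. Since $x$ is $3K$-Lipschitz, the rectangle rule in (1.1) and (1.2) has error $O(h)$. Summing (3.3) along the path therefore gives

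$$x(t_i)-x_0(t_i)-z_i(t_i)-v_i=h\sum_{j<i}\big[f(t_i,t_j,x(t_j),u_j)-f(t_i,p_j)\big]+O(h). \tag{3.5}$$

We shall also use

$$\Lambda\Big(h\sum_{i<N}|v_i-\mu_i|+|v_N-\mu_N|\Big)\le2\Lambda\|v-\mu\|\le\varepsilon^{-1}\|v-\mu\|^2+\Lambda^2\varepsilon. \tag{3.6}$$

(a) Put $e_i:=|x(t_i)-y_i|$, $s_i:=h\sum_{j<i}e_j$, and $a_i:=\rho_i+|v_i-\mu_i|+Ch$. By (3.5), $e_i\le a_i+Ks_i$. Thus $s_{i+1}\le(1+Kh)s_i+ha_i$, and $s_N\le e^Kh\sum_{i<N}a_i$. It follows that

$$J(\tilde u)-h\sum_{j<N}F(p_j)-F_0(y_N)\le K(s_N+e_N)+Ch\le\Lambda\Big(h\sum_{i<N}a_i+a_N\Big)+Ch .$$

Together with (3.6), this proves (a).

(b) Let $y_j$ be a point of $h\mathbb Z^n$ nearest to $x(t_j)$. By the choice of $R$, these points and the given control define a complete path. By (3.5), $\rho_i\le|v_i-\mu_i|+Ch$. Moreover $h\sum_{j<N}F(p_j)+F_0(y_N)=J(\tilde u)+O(h)$. Now apply (3.6). ///

## 4. Approximate solution of the control problem.

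In section 5 we construct, for the graph above and every rational $\delta\ge\varepsilon$, a $C_1\delta$-net $\mathcal N(\delta)$, where $C_1$ is a constant. The method is then as follows.

1. Put $\mathcal N_d:=\mathcal N((11/10)^d\varepsilon)$ for $0\le d<\nu$.
2. For each $\mu\in\mathcal N_0$, carry out the recursion of section 2 with $\lambda=1/\varepsilon$ and $\theta_0=-2\mu/\varepsilon$.
3. Among all $\mu\in\mathcal N_0$ and all complete paths stored for that $\mu$, select a pair with the least value of $G_\mu$. Return this value $\hat G$ and the extension $\hat u$ of the control carried by the path.

In the computation, the edge costs and the terminal cost $F_0(y_N)+\Lambda\rho_N$ are replaced by rational approximations with error at most $h$. This changes $G_\mu$ by at most $2h$.

**Theorem 4.1.** Assume (i)–(iii). For either class of controls, the method returns an admissible control $\hat u$ and a number $\hat G$ with

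$$J^*\le J(\hat u)\le J^*+C\varepsilon,\qquad |\hat G-J^*|\le C\varepsilon, \tag{4.1}$$

in time at most $\exp(CE(\varepsilon))$, where $E$ is given by (1.3).

*Proof:* We prove (4.1) here. The time bound is theorem 5.1.

By lemma 3.1, some discrete control has $J(\tilde u)\le J^*+C\varepsilon$. Take the path $\pi$ of theorem 3.1(b), and choose $\mu\in\mathcal N_0$ with $\|v(\pi)-\mu\|\le C_1\varepsilon$. Then $G_\mu(\pi)\le J^*+C\varepsilon$.

For fixed $\mu$, the difference $G_\mu-Q_{0,\theta_0}$ depends only on the last vertex of a path. By theorem 2.1, the stored path with the endpoints of $\pi$ has $G_\mu$-value at most $G_\mu(\pi)+\eta_0+O(h)$, where

$$\eta_0\le\frac94C_1^2\,\varepsilon\sum_{d\ge0}\Big(\frac34\cdot\frac{121}{100}\Big)^d\le C\varepsilon .$$

Hence $\hat G\le J^*+C\varepsilon$. Theorem 3.1(a) gives $J^*\le J(\hat u)\le\hat G+C\varepsilon$, and (4.1) follows. ///

**Remark 4.1.** Dividing $\varepsilon$ by a constant changes $E(\varepsilon)$ by a bounded factor. So the error in (4.1) can be made at most $\varepsilon$, for any $\varepsilon\in(0,1/2]$. Equivalently, a budget of $2^{N_0}$ operations gives error

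$$O(N_0^{-3/2})\ \text{ in case A},\qquad O\big(N_0^{-r-1/2}\sqrt{\log N_0}\big)\ \text{ in case B}.$$

In case A, the guarantee of [B1] for the larger budget $N_0^2M^{N_0}$ is $O(N_0^{-1})$. This is a comparison at equal cost: our time grid has more than $N_0$ points. ///

## 5. Estimation of the computational cost.

We use Maurey's argument [P] in the following form. If a vector of a Hilbert space is an average of vectors of norm at most $a$, then it lies within $a/\sqrt k$ of an average of $k$ of them, repetitions allowed. Indeed, the mean of $k$ independent samples has mean square error at most $a^2/k$.

The labels are bounded, so for $\delta>1$ we take $\mathcal N(\delta)=\{0\}$. In the next two lemmas, $\varepsilon\le\delta\le1$.

**Lemma 5.1.** A $C\delta$-net can be listed in time $\exp\big(C[(\ell/\delta^2)^{1/(2r+1)}+\ell]\big)$.

*Proof:* For $0\le l\le\nu$, divide $\{0,\dots,N-1\}$ into $2^l$ equal groups of consecutive indices. Consider the vectors of $\mathcal H$ that are given on each group by a polynomial in $t_i$ of degree less than $r$, the entry $v_N$ being arbitrary. Let $\Pi_l$ be the orthogonal projection onto this subspace, and put $\Pi_{-1}:=0$. The subspaces increase with $l$ and have dimension at most $C2^l$. Taylor's formula for (3.2), together with $h\le2^{-l}$, gives

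$$\|g_p-\Pi_lg_p\|\le C2^{-rl},\qquad -1\le l\le\nu. \tag{5.1}$$

Let $D=2^q$ be the least power of 2 with $D\ge(\ell/\delta^2)^{1/(2r+1)}$. Since $\ell\le1/\varepsilon$, we have $0\le q\le\nu$. Introduce the Hilbert norm

$$\|e\|_*^2:=\|e-\Pi_qe\|^2+\sum_{l=0}^q4^{-(r+1)(q-l)}\|(\Pi_l-\Pi_{l-1})e\|^2 .$$

By (5.1), $\|g_p\|_*\le CD^{-r}$. Apply Maurey's argument in this norm, with $k=\lceil D/\ell\rceil$. Every $v(\pi)$ can then be written as $a+e$, where $a$ is an average of $k$ labels and

$$\|e\|_*\le CD^{-r}\sqrt{\ell/D}\le C\delta .$$

There are at most $|\mathcal P|^k\le\exp(C(D+\ell))$ choices of $a$.

We discard $e-\Pi_qe$, whose norm is at most $C\delta$. For $0\le l\le q$, the component $(\Pi_l-\Pi_{l-1})e$ lies in a ball of radius $C2^{(r+1)(q-l)}\delta$ in a space of dimension $d_l\le C2^l$. If $d_l>0$, take a rational orthogonal basis of that space with lengths between 1 and 2. Round the coordinates to a rational mesh comparable to $2^{-(q-l)}\delta/\sqrt{d_l}$. The rounding errors sum to $O(\delta)$.

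By comparison of volumes, the rounded component belongs to a set of at most $\exp(C2^l(q-l+1))$ lattice points in a ball. These can be listed one coordinate at a time, at cost $\varepsilon^{-C}$ per point. Since $\sum_{l\le q}2^l(q-l+1)\le4D$, the sums of $a$ and of the rounded components form the required net. ///

In the setting of [B1], the factor $\ell$ in the leading term can be removed.

**Lemma 5.2.** In case A, a $C\delta$-net can be listed in time $\exp(C(\delta^{-2/3}+\ell^2))$.

*Proof:* For $r=1$ and $p=(s,y,u)$ we have $g_p^0(t)=f(\max(t,s),s,y,u)-f(s,s,y,u)$. From this and from the definition of the edges,

$$\|g_p-g_{p'}\|\le C(|p-p'|+h),\qquad |p_i-p_j|\le C|t_i-t_j|\ \text{ along every path}. \tag{5.2}$$

For each $k\ge0$, partition $\mathbb R^{1+n+m}$ into cubes of side $2^{-k}$. Select one point of $\mathcal P$ in every cube that meets $\mathcal P$, and let $[p]_k$ be the point selected in the cube of $p$.

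Let $D=2^q$ be the least power of 2 with $D\ge\delta^{-2/3}$. Let $q'$ be the least integer with $2^{-q'}\le\delta$. Then $q\le q'\le\ell$, and so $h\le2^{-q'}$.

Fix a block. Divide its steps into $D$ equal groups of consecutive steps, or into single steps if there are fewer than $D$. Let $j^-$ be the first step in the group of $j$. For a path $\pi$ across the block, put

$$p_j^{(0)}:=[p_{j^-}]_q,\qquad p_j^{(k)}:=[p_j]_{q+k}\quad(1\le k\le q'-q).$$

Then $|p_j^{(k)}-p_j|\le C2^{-k}/D$ for all these $k$, including $k=0$. By (5.2),

$$v(\pi)=w_0+\sum_{k=1}^{q'-q}w_k+O(\delta), \tag{5.3}$$

where $w_0$ is the mean over $j$ of $g_{p_j^{(0)}}$, and $w_k$ is the mean of $g_{p_j^{(k)}}-g_{p_j^{(k-1)}}$.

The vector $w_0$ is determined by a sequence of at most $D$ reference points $[p_{j^-}]_q$. Consecutive reference points are within $C/D$ of each other. Hence there are at most $|\mathcal P|C^D$ such sequences.

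Fix one of them, and let $k\ge1$. Both $p_j^{(k)}$ and $p_j^{(k-1)}$ are selected points within $C/D$ of the same reference point. So the pair they form belongs to an explicit list of at most $D2^{Ck}$ pairs. The differences averaged in $w_k$ have norm at most $C2^{-k}/D$. By Maurey's argument, an average of $s_k:=\lceil2^{-k}D\rceil$ of them approximates $w_k$ to within

$$C2^{-k/2}D^{-3/2}\le C2^{-k/2}\delta .$$

These errors sum to $O(\delta)$. The number of possible averages is at most

$$\binom{D2^{Ck}+s_k}{s_k}\le\big(e(1+2^{(C+1)k})\big)^{s_k}\le\exp(C'ks_k),$$

and $\sum_kks_k\le2D+\ell^2$. We list all resulting approximations of (5.3), for all reference sequences and for each of the fewer than $2N$ blocks. ///

We let $\mathcal N(\delta)$ be the net of lemma 5.2 in case A, and that of lemma 5.1 in case B.

**Theorem 5.1.** The method of section 4 runs in time at most $\exp(CE(\varepsilon))$.

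*Proof:* In both cases, the size of $\mathcal N_d$ and the time needed to list it are at most

$$\exp\Big(C\big[(10/11)^{2d/(2r+1)}E(\varepsilon)+\ell^2\big]\Big).$$

Since $\nu\le C\ell$ and $\ell^3\le CE(\varepsilon)$, formula (2.2) gives

$$\max_d|\Theta_d|\le\prod_{d<\nu}|\mathcal N_d|^2\le\exp(CE(\varepsilon)).$$

The total number of concatenations (2.3) examined is at most $\varepsilon^{-C}|\mathcal N_0|\max_d|\Theta_d|^3$. All numbers involved are rational, with at most $\varepsilon^{-C}$ digits, so each examination takes time $\varepsilon^{-C}$. ///

## 6. Lower bounds for the computational cost.

In this section $n=m=1$ and $\mathbf U=[0,1]$. The numbers $r,K,L$ and the class of controls are arbitrary but fixed. Both lower bounds use one family of examples. It depends on a fixed integer $A\ge1$ and a large integer $w$. Constants may now depend on $A$ as well.

Let $W:=\{i/A: i\in\mathbb Z,\ |i|\le A^2\}$. Put $b:=1$ in case A and $b:=\lfloor\log w/\log|W|\rfloor$ in case B. Let $k$ be the least power of 4 with $bk\ge w$, so that $bk\le4w$.

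Let $\beta:=1$ for the measurable class and $\beta:=\min(1,L/(4k))$ for the Lipschitz class. Map $|W|^b$ equally spaced points of $[0,\beta]$, including its ends, bijectively onto $W^b$. Extend this map linearly between those points, and by a constant beyond $\beta$. We obtain $\omega=(\omega_1,\dots,\omega_b):[0,1]\to[-A,A]^b$, with

$$\operatorname{Lip}(\omega_a)\le2A|W|^b/\beta\le Cw^r. \tag{6.1}$$

Indeed, $|W|^b/\beta$ is $O(w)$ for the measurable class and in case A. It is $O(w^2)$ for the Lipschitz class with $r\ge2$.

Fix a piecewise polynomial $C^r$ function $\varphi:[0,1]\to[0,1]$, with rational coefficients and nodes, supported in $[1/4,3/4]$ and equal to 1 on $[3/8,5/8]$. Let $\bar\varphi$ be its integral. Let $\varphi_1,\dots,\varphi_k$ be its rescaled copies on the $k$ equal subintervals of $[0,1/2]$, extended by zero. Define $\bar\omega(u)\in\mathbb R^{bk}$ by

$$\bar\omega_{a,j}(u):=\frac{2k}{\bar\varphi}\int_0^{1/2}\varphi_j(s)\,\omega_a(u(s))\,ds .$$

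Every vector of $W^{bk}$ equals $\bar\omega(u)$ for some admissible $u$. To see this, hold $u$ at the appropriate point of $[0,\beta]$ on the middle half of each subinterval. Interpolate linearly across the gaps, which have length $1/(4k)$, and extend by constants at both ends.

Let $H$ be the Sylvester–Hadamard matrix of order $k$. It is symmetric, has entries $\pm1$, and satisfies $H^2=kI$. Let $\Omega$ be the block diagonal matrix with $b$ blocks $k^{-1/2}H$; it is orthogonal and $\Omega^2=I$. Given a diagonal matrix $S$ of order $bk$ with diagonal entries $\pm1$, let $Y(u)\in\mathbb R^w$ consist of the first $w$ coordinates of $S\Omega\bar\omega(u)$. Note that $Y(u)$ depends only on the restriction of $u$ to $[0,1/2]$.

**Lemma 6.1.** Suppose that $z\in\{\pm1\}^{bk}$ satisfies

$$\sum_i(\Omega Sz)_i^4\le6bk. \tag{6.2}$$

Then some admissible control has $\sum_{i\le w}|Y_i(u)-z_i|\le6w/A$. If the entries of $Sz$ are four-wise independent uniform signs, then (6.2) holds with probability at least $1/2$.

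*Proof:* Put $\xi:=\Omega Sz$, so that $S\Omega\xi=z$. Let $\hat\xi_i$ be a point of $W$ nearest to $\xi_i$. Treating $|\xi_i|\le A$ and $|\xi_i|>A$ separately, we find $|\hat\xi_i-\xi_i|^2\le A^{-2}(1+\xi_i^4)$. Hence $|\hat\xi-\xi|^2\le7bk/A^2\le28w/A^2$.

Choose $u$ with $\bar\omega(u)=\hat\xi$. The first assertion follows from the orthogonality of $S\Omega$ and the Cauchy–Schwarz inequality. For the second, each $\xi_i$ has fourth moment at most 3, and Markov's inequality applies. ///

A *test* is a pair $(T,\psi)$, where $T(Y)$ is a sum of at most three terms $\pm Y_i$, and $\psi:\mathbb R\to[0,1]$ is 1-Lipschitz.

**Lemma 6.2.** Let $(T_l,\psi_l)$, $1\le l\le M$, be tests, with $w\le M\le C_2w$. There are data satisfying (i) and (ii) such that, for every control,

$$J(u)=\frac\kappa M\sum_{l=1}^M\psi_l\big(T_l(Y(u))\big),\qquad\text{where }\ \kappa\ge c\sqrt b\,w^{-r-1/2}. \tag{6.3}$$

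Here $c$ may depend on $C_2$. Moreover $x_0=0$, $F_0=0$, $F$ vanishes for $t\le1/2$, and $f$ does not depend on the $\psi_l$. The number $\kappa$ depends on neither $S$ nor the $\psi_l$.

*Proof:* Each row of $\Omega$ involves a single index $a$. Therefore

$$T_l(Y(u))=k^{-1/2}\sum_{a,j}B_{l,a,j}\,\bar\omega_{a,j}(u),\qquad\text{with }\ \sum_a|B_{l,a,j}|\le3\ \text{ for all }l,j .$$

Let $\chi_l$ be the copies of $\varphi$ on the $M$ equal subintervals of $[1/2,1]$. Let $\hat\chi_l$ be its copies on the middle quarters of those subintervals, where $\chi_l=1$. With a small rational constant $c_0$, put $\alpha:=c_0w^{-r}$ and $\alpha_1:=\alpha\bar\varphi/(2\sqrt k)$. Define

$$f(t,s,x,u):=\alpha\sum_{l,j}\chi_l(t)\varphi_j(s)\sum_aB_{l,a,j}\,\omega_a(u),\qquad F(t,x,u):=\alpha_1\sum_l\hat\chi_l(t)\,\psi_l(x/\alpha_1).$$

At each $(t,s)$, at most one pair $(l,j)$ contributes to $f$. Thus $f$ and its $t$-derivatives up to order $r$ are $O(\alpha M^r)$, and its $s$-derivative is $O(\alpha k)$. By (6.1), its Lipschitz constant in $u$ is $O(\alpha w^r)$. The function $F$ is 1-Lipschitz in $x$, and both $F$ and $F_t$ are $O(\alpha_1M)$. So (i) and (ii) hold when $c_0$ is small enough.

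Equation (1.1) gives $x(t)=\alpha_1\sum_l\chi_l(t)T_l(Y(u))$. Since $\int\hat\chi_l=\bar\varphi/(8M)$, we obtain (6.3) with $\kappa=\alpha_1\bar\varphi/8$. ///

The method of [B1] keeps every quantized history of the control. The next definition measures how many histories are really needed.

**Definition 6.1.** Fix $x_0$, $f$, and the restriction of $F$ to $t\le1/2$. A set $\mathcal L$ of controls on $[0,1/2]$ is *$\varepsilon$-sufficient* if, for every continuation of $F$ and every $F_0$ satisfying (i), some member of $\mathcal L$ has an admissible extension with cost at most $J^*+\varepsilon$. Let $\mathcal S(\varepsilon)$ be the least size of such a set, in the worst case over data satisfying (i) and (ii). ///

**Theorem 6.1.** For all sufficiently small $\varepsilon$,

$$\exp(cE(\varepsilon))\le\mathcal S(\varepsilon)\le\exp(CE(\varepsilon)).$$

*Proof:* For the upper bound, run the method with the accuracy adjusted as in remark 4.1, fixing the rational approximations of the given data once and for all. The graph, the nets and the multipliers do not depend on $F$ or $F_0$. The paths stored for the block $[0,N/2]$ use $F$ only at times $t<1/2$. By (2.3), the returned path begins with one of them. Their controls, collected over all $\mu\in\mathcal N_0$, thus form an $\varepsilon$-sufficient set. Its size is bounded by theorem 5.1.

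For the lower bound, take $A=100$, $S=I$, $M=w$, and $T_l(Y)=Y_l$. Put $w:=\lfloor c_1E(\varepsilon)\rfloor$. In case B we have $b\ge c\log(1/\varepsilon)$ for small $\varepsilon$, with $c$ independent of $c_1$. In both cases, (1.3) and (6.3) give $\kappa\ge c\,c_1^{-r-1/2}\varepsilon$. We fix $c_1$ so that $\kappa\ge100\varepsilon$.

For $\zeta\in\{\pm1\}^w$, use $\psi_l(\tau):=\min(1,|\tau-\zeta_l|)$. The resulting problems differ only in $F$ for $t>1/2$. By lemma 6.1 with $z$ uniformly distributed, at least $2^{w-1}$ vectors $\zeta$ are initial parts of some $z$ satisfying (6.2). For each of them, $J^*\le0.06\,\kappa$.

An $\varepsilon$-optimal control for such a $\zeta$ has $\sum_l\psi_l(Y_l(u))\le0.07\,w$. So the sign vector of $Y(u)$, with $\operatorname{sign}0:=1$, differs from $\zeta$ in at most $w/10$ places. A Hamming ball of radius $w/10$ has at most $2^{w/2}$ points. Hence one history serves at most $2^{w/2}$ of these vectors $\zeta$, and $|\mathcal L|\ge2^{w/2-1}$. ///

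Theorem 6.1 does not restrict algorithms that use the whole cost functional from the start. For those we rely on Dinur's PCP theorem of nearly linear size [D], combined with the bounded-occurrence reduction of [PY], in the following form.

*There are constants $\gamma_0>0$ and $\Delta\ge1$, and a deterministic polynomial-time map, which takes a 3-CNF formula with $w_0$ clauses to a formula with $w\le w_0(\log w_0)^{O(1)}$ variables. Each new clause has three literals, repetitions allowed, and each variable occurs at most $\Delta$ times. Satisfiable formulas remain satisfiable. If the original formula is unsatisfiable, every assignment violates at least $\gamma_0w$ of the new clauses.*

**Theorem 6.2.** Let $0<\gamma<2/(2r+1)$. Suppose a deterministic algorithm approximates $J^*$ to within $\varepsilon$ in time $\exp(O(\varepsilon^{-\gamma}))$, uniformly for all data satisfying (i) and (ii). Then, for some $\delta>0$, satisfiability of 3-CNF formulas with $w_0$ clauses can be decided in time $\exp(O(w_0^{1-\delta}))$. The same holds if the algorithm returns only an $\varepsilon$-optimal control, given as a step function or piecewise linear function with rational nodes and values.

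*Proof:* Apply the map above. We may assume that $w$ is large, since otherwise all assignments can be tried. Identify "true" with $+1$, and fix an integer $A\ge36\Delta(1+\Delta)/\gamma_0$. We use the following tests.

- For each variable, $T=Y_i$ and $\psi(\tau)=\min\big(1,\big||\tau|-1\big|\big)$.
- For each clause, $T$ is the sum of its three literals, written as $\pm Y_i$, and $\psi(\tau)=\min(1,\max(0,-1-\tau))$.

Their number satisfies $w\le M\le(1+\Delta)w$. Write $\Psi(Y):=\sum_l\psi_l(T_l(Y))$.

Let the diagonal of $S$ run through an explicit four-wise independent family of $O(w^4)$ sign vectors (cf. [ABI]). For example, evaluate all polynomials of degree at most 3 at $bk$ distinct points of the field with $2^{\lceil\log(bk)\rceil}$ elements, and apply $(-1)^{\operatorname{Tr}(\cdot)}$. For each $S$, form the control problem of lemma 6.2.

Suppose the formula is satisfiable. Extend a satisfying assignment to $z\in\{\pm1\}^{bk}$. All tests vanish at this assignment, and each variable enters them at most $1+\Delta$ times. By lemma 6.1, for some $S$ in the family and some admissible $u$,

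$$\Psi(Y(u))\le(1+\Delta)\frac{6w}A\le\frac{\gamma_0w}{6\Delta}. \tag{6.4}$$

Suppose the formula is unsatisfiable, and let $Y\in\mathbb R^w$ be arbitrary. The assignment $\operatorname{sign}Y$ violates at least $\gamma_0w$ clauses. Consider one of them. If the tests of all its variables have value below $1/3$, each of its literals is below $-2/3$, and the test of the clause has value 1. Thus every violated clause can be charged to a test of value at least $1/3$, either its own or that of one of its variables. No test is charged more than $\Delta$ times. Therefore

$$\Psi(Y)\ge\frac{\gamma_0w}{3\Delta}. \tag{6.5}$$

By (6.3)–(6.5), the least of the $O(w^4)$ optimal values separates the two cases by a gap of at least $c\kappa$. It suffices to compute each value to within a rational $\varepsilon$ of order $w^{-r-1/2}$.

The data are explicit piecewise polynomials of size polynomial in $w$. So the requests of the algorithm can be answered with polynomial overhead. If the algorithm returns a control, its cost can be evaluated from (6.3) in time polynomial in $w$ and in the length of its description. The total time is therefore polynomial in $w_0$, plus $\exp(O(w^{\gamma(r+1/2)}))$. Since $\gamma(r+1/2)<1$ and $w\le w_0(\log w_0)^{O(1)}$, the assertion follows. ///

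**Remark 6.1.** The hypothesis that no such algorithm for 3-SAT exists is Manurangsi's almost-exponential time hypothesis, in the form recalled in [AB]. Under it, the power $2/(2r+1)$ in theorem 4.1 is optimal, and so is the order $3/2$ of remark 4.1 in the setting of [B1]. We do not use the exponential time hypothesis itself; see [MH] for its present status and for weaker substitutes. Sharpness of the logarithmic factor in (1.3) is asserted only for the number of histories (theorem 6.1), and not for the running time of arbitrary algorithms. ///
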